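\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\q}{\mathbf q}
\newcommand{\g}{\mathbf g}
\newcommand{\f}{\mathbf f}
\newcommand{\w}{\mathbf w}
\newcommand{\Q}{\mathbf Q}
\newcommand{\M}{\mathbf M}
\newcommand{\HH}{\mathbf H}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\tk}{\widetilde k}
\newcommand{\sg}[2]{\left\lceil #1\right\rfloor^{#2}}

\begin{document}
\title{Switched abstract homogeneous chains:\\ closed-form gains and dwell-time conditions for\\ high-order sliding modes in multi-agent systems}
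\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abstract homogeneous chains describe the error dynamics of several arbitrary-order sliding-mode protocols. They are known to be globally finite-time stable on a fixed network, for gains above thresholds defined by nonconvex programs. We replace these thresholds by a closed-form, though conservative, condition and bound the settling time explicitly. The smoothness required of the potentials is relaxed to strong convexity on bounded sets. We also allow the chain to switch: global finite-time stability persists when the product of the damping and the average dwell time exceeds an explicit measure of the mismatch between modes. For EDCHO, REDCHO, and leader--follower differentiation on connected undirected graphs with unit weights, the only information about the graph needed by the gains is its number of nodes. Counterexamples valid at every order and for all gains show that the switching condition cannot be dropped. In particular, for at least five followers switching among such graphs with a prescribed average dwell time, the leader--follower differentiator admits globally stabilizing gains if and only if it is damped.
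\end{abstract}

\begin{IEEEkeywords}
High-order sliding modes, multi-agent systems, switched systems, finite-time stability, gain design, convex analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{G}{ain} design for high-order sliding-mode (HOSM) differentiators has moved from existence results to verifiable conditions. Convergence of the scalar robust exact differentiator was first derived from homogeneity and contraction \cite{levant2003,levant2005}. Lyapunov functions then turned tuning into a sequence of optimization problems \cite{cruz}, and computer-assisted certificates have been developed recently \cite{zapf}. Closed-form conditions on the ratios of consecutive gains are due to Seeber; see \cite[Theorem~3.8]{seeber} and the continuous-time analysis cited there.

Less is known for networks. The EDCHO and REDCHO protocols solve dynamic average consensus at arbitrary order \cite{edcho,redcho}, and leader--follower differentiators have been analyzed on fixed undirected \cite{elf} and strongly connected \cite{chen} graphs. Aldana-L\'opez \cite{ahc} introduced the Abstract Homogeneous Chain (AHC) as a common model for such protocols. The main theorem of \cite{ahc}, which is the result closest to ours, states that every AHC is globally finite-time stable for suitable gains. Two problems are left open there. The gain thresholds are suprema of nonconvex programs, so their numerical estimates do not certify stability. Also, the Lyapunov function changes with the graph, so switching networks are not covered, in contrast with first-order finite-time consensus \cite{gomez}.

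Both problems call for quantitative control of the transient. The thresholds in \cite{ahc} are shown to be finite by compactness. Moreover, comparing the Lyapunov functions of two graphs charges a fixed factor at every switch, which gives no conclusion for short dwell times.

We keep the Fenchel--Young gaps of \cite{ahc}, but use each one as a storage function instead of adding them up. The three-point identity of proximal methods \cite{teboulle} then passes a time-averaged error bound from each level of the chain to the next. As a result, an explicit gauge of the state contracts with arbitrarily small overshoot. This leads to the following contributions.

\begin{enumerate}
\item We obtain closed-form gains and a settling-time bound for a class that contains every AHC and admits nonsmooth potentials. In the network applications, the required ratio between gains is polynomial in the size and conditioning of the network, with a degree independent of the order.
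\item We prove global finite-time stability under switching when $\gamma\tau>\ln\chi$, where $\gamma$ is the damping, $\tau$ is the average dwell time, and $\chi$ measures the mismatch between modes. On connected undirected graphs with $N$ nodes and unit weights, $\gamma\tau>2(m+1)\ln N$ suffices for REDCHO of order $m$, and $\gamma\tau>0$ suffices for a damped leader--follower differentiator.
\item We show that the undamped leader--follower differentiator with $N\geq5$ has unbounded solutions under switching among stars, for every order, all gains, and every dwell time. We also exhibit three AHCs for which no gains work when $\gamma\tau$ is small and positive.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Throughout, $\X\subseteq\R^n$ is a nontrivial subspace, and subdifferentials, conjugates, dual norms, and inverses are taken within $\X$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and $\ln^+z:=\ln\max\{1,z\}$. For $r>0$, let $\sg{z}{r}:=|z|^r\operatorname{sign}(z)$, and let $\sg{z}{0}$ be the sign with value $[-1,1]$ at zero. Both act componentwise on vectors.

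A switching signal is a right-continuous, piecewise constant map $\sigma$ from $[0,\infty)$ into a set $\Sigma$ of modes. Following \cite{hespanha}, it has \emph{average dwell time} $\tau>0$ if, for some integer $N_0\geq1$, every interval $(t_1,t_2]$ contains at most $N_0+(t_2-t_1)/\tau$ switches.

\subsection{Convex analysis}
Let $U:\X\to\R$ be convex with a finite conjugate $U^*$. The Fenchel--Young gap $F_U(\x,\g):=U(\x)+U^*(\g)-\x^\top\g$ is nonnegative, and it vanishes exactly when $\g\in\partial U(\x)$ \cite[Theorem~23.5]{rock}. Expanding the gaps gives the three-point identity \cite{teboulle}
\begin{equation}\label{eq:three}
(\x-\y)^\top(\g-\g')=F_U(\x,\g')+F_U(\y,\g)-F_U(\x,\g),\qquad \g'\in\partial U(\y).
\end{equation}
We call $U$ \emph{strongly convex} on a set, with modulus $a>0$ for a norm $\|\cdot\|_\diamond$, if $F_U(\x,\g)\geq\frac a2\|\x-\y\|_\diamond^2$ for all $\x,\y$ in the set and all $\g\in\partial U(\y)$.

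If $\x(\cdot)$ is absolutely continuous, then so is $U(\x(\cdot))$. For almost every $t$, its derivative equals $\g^\top\dot\x(t)$ for every $\g\in\partial U(\x(t))$, as follows from the subgradient inequality on both sides of $t$.

\subsection{Homogeneity}
For an integer $m\geq1$, set
\[
r_\mu:=\frac{m+1-\mu}{m+1}\quad(0\leq\mu\leq m+1),\qquad p_\mu:=1+r_{\mu+1},\qquad
\delta(\x;\kappa):=\operatorname{col}(\kappa^{r_0}\x_0,\ldots,\kappa^{r_m}\x_m).
\]
For $\mu<m$, let $U_\mu$ be convex, positive definite, and positively homogeneous of degree $p_\mu$, and write $F_\mu:=F_{U_\mu}$. Define
\[
|\x|_\mu:=(p_\mu U_\mu(\x))^{1/p_\mu},\qquad |\y|_\mu^\circ:=\max\{\x^\top\y:|\x|_\mu\leq1\}.
\]
By \cite[Corollary~15.3.1]{rock}, these functions are subadditive and $U_\mu^*=(|\cdot|_\mu^\circ)^{p_\mu^*}/p_\mu^*$, where $p_\mu^*:=p_\mu/(p_\mu-1)$. Euler's identity and the Fenchel--Young equality then give, for $\g\in\partial U_\mu(\x)$,
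\begin{equation}\label{eq:euler}
\x^\top\g=|\x|_\mu^{p_\mu},\qquad U_\mu^*(\g)=\frac{r_{\mu+1}}{p_\mu}|\x|_\mu^{p_\mu},\qquad |\g|_\mu^\circ=|\x|_\mu^{r_{\mu+1}}.
\end{equation}

\section{Switched abstract homogeneous chains}

For $L>0$, $\gamma\geq0$, and $k_0,\ldots,k_m>0$, consider on $\X^{m+1}$ the inclusion
\begin{equation}\label{eq:system}
\begin{aligned}
\dot\q_\mu&\in-k_\mu L^{1-r_{\mu+1}}\Q\,\partial U_\mu(\q_0)+\q_{\mu+1}-\gamma r_\mu\q_\mu,\qquad\mu=0,\ldots,m-1,\\
\dot\q_m&\in-L\Q\left(k_m\mathcal S(\q_0)-\mathcal D\right)-\gamma r_m\q_m.
\end{aligned}
\end{equation}
The data $\Q,U_\mu,\mathcal S,\mathcal D$ depend on the active mode $\sigma(t)$, whereas $L$, $\gamma$, and the gains do not. In each mode, $\Q:\X\to\X$ is linear, the $U_\mu$ are as above, and $\mathcal D\subset\X$ is nonempty, compact, and convex. The map $\mathcal S:\X\rightrightarrows\X$ is upper semicontinuous and homogeneous of degree zero, with nonempty compact convex values. The right-hand side grows at most linearly, so absolutely continuous solutions exist and extend to $[0,\infty)$. The origin is \emph{globally finite-time stable} if it is Lyapunov stable and every solution vanishes after a finite time.

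A single mode is an AHC in the sense of \cite{ahc} if $U_\mu\in C^1$, $U_\mu^*\in C^2$, and, for some $c_{\mathcal S}>0$,
\begin{equation}\label{eq:ahc}
\Q+\Q^\top\succ0\text{ on }\X,\qquad \x^\top\mathbf s\geq c_{\mathcal S}\|\x\|\quad(\mathbf s\in\mathcal S(\x)),\qquad\|\mathbf d\|\leq1\quad(\mathbf d\in\mathcal D).
\end{equation}
The next definition names the bounds from which the gains will be computed.

\begin{definition}[Uniform chain]\label{def:uniform}
Fix $k_m>0$. System \eqref{eq:system} is a \emph{uniform chain} with constants $a,b,\lambda>0$, $c\in(0,1]$, and $K_\mu\geq1$, $\theta_\mu\in(0,1]$ for $1\leq\mu<m$, if every mode has a norm $\|\cdot\|_\diamond$, with dual $\|\cdot\|_*$, and a compact convex set $\B\subset\X$ such that:
\begin{enumerate}
\item $\y^\top\Q\y\geq\lambda\|\y\|_*^2$ for all $\y\in\X$.
\item $|\cdot|_0\leq\cdots\leq|\cdot|_{m-1}$. The set $\B$ contains $\{|\x|_0\leq1\}$, and no solution of
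\begin{equation}\label{eq:first}
\dot\x\in-\Q\left(\partial U_0(\x)-\{\y:|\y|_0^\circ\leq1\}\right)
\end{equation}
leaves $\B$.
\item Each $U_\mu$ is strongly convex on $\B$ with modulus $a$ for $\|\cdot\|_\diamond$. For all $\x,\y\in\B$ and all choices $\g_\mu\in\partial U_\mu(\y)$, one has $\|\g_\mu\|_*\leq b$ for $0\leq\mu<m$, and
\begin{equation}\label{eq:compare}
F_\mu(\x,\g_\mu)\leq K_\mu F_{\mu-1}(\x,\g_{\mu-1})^{\theta_\mu},\qquad1\leq\mu<m.
\end{equation}
\item $\|\f\|_*\leq b$ and $\x^\top\f\geq c|\x|_{m-1}$ for all $\x\in\X$ and $\f\in\mathcal S(\x)-\mathcal D/k_m$.
\end{enumerate}
\end{definition}

These conditions place no further restriction on an AHC. Since $k_\mu$ and $U_\mu$ enter \eqref{eq:system} only through their product, the potentials may be rescaled freely, and Appendix~\ref{app:aux} proves the following.

\begin{proposition}\label{prop:ahc}
Let $\Sigma$ be finite. Suppose that every mode satisfies \eqref{eq:ahc} with $k_m>1/c_{\mathcal S}$ and has potentials that are strongly convex on bounded sets. After each $U_\mu$ is multiplied by a suitable mode-independent positive constant, \eqref{eq:system} is a uniform chain with $\theta_\mu=1/2$ and $K_\mu=\sqrt{8b^2/a}$. The strong convexity hypothesis holds for every AHC.
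\end{proposition}

In each mode, define $W_0(\x):=\min\{\kappa\geq0:\x\in\kappa\B\}$ and $W_\mu(\x):=(|\Q^{-1}\x|_{\mu-1}^\circ)^{1/r_\mu}$ for $1\leq\mu\leq m$. The size of the state and the mismatch between modes are measured by
\begin{equation}\label{eq:R}
R(\q):=\max\left\{W_0\Big(\frac{\q_0}{L}\Big),\ \max_{1\leq\mu\leq m}W_\mu\Big(\frac{\q_\mu}{k_{\mu-1}L}\Big)\right\},\qquad
\chi:=\sup_{\sigma,\sigma',\,\mu,\ \x\neq\mathbf0}\frac{W_\mu^{\sigma}(\x)}{W_\mu^{\sigma'}(\x)},
\end{equation}
where superscripts indicate modes. The function $R$ is continuous and positive definite, and $R(\delta(\q;\kappa))=\kappa R(\q)$. The number $\chi\geq1$ does not involve the gains and is finite when $\Sigma$ is finite. We write $R(t)$ for $R(\q(t))$ evaluated in the active mode. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let \eqref{eq:system} be a uniform chain with $m\geq1$, $L>0$, and $\gamma\geq0$. Put $P:=4b^2/a$, $K:=\prod_{\mu=1}^{m-1}K_\mu$, $\theta:=\prod_{\mu=1}^{m-1}\theta_\mu$, and $k_{-1}:=1/(2a\lambda)$. Choose $\eta\in(0,1/2]$ and
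\begin{equation}\label{eq:Lambda}
\Lambda\geq P\left(\frac{288\,m^3(m+1)^2KP}{c^2\eta^2}\right)^{1/\theta}.
\end{equation}
Suppose that $k_\mu^2\geq\Lambda k_{\mu-1}k_{\mu+1}$ for $0\leq\mu<m$, which holds with equality for
\begin{equation}\label{eq:gains}
k_\mu=k_{-1}^{\,r_{\mu+1}}\,k_m^{1-r_{\mu+1}}\,\Lambda^{(\mu+1)(m-\mu)/2}.
\end{equation}
Set $T_0:=18(m+1)k_{m-1}/(ck_m)$. Then the origin is globally finite-time stable in both of the following cases.
\begin{enumerate}
\item The mode is constant. Every solution then satisfies $R(t)\leq e^{\eta-\gamma t}R(0)$ and vanishes for $t\geq T_0R(0)^{1/(m+1)}$.
\item The switching signal has average dwell time $\tau$, and $\gamma\tau>\ln\chi+\eta$. With $\alpha:=\gamma-(\ln\chi+\eta)/\tau$ and $C_0:=e^\eta(\chi e^\eta)^{N_0}$, every solution then satisfies $R(t)\leq C_0e^{-\alpha t}R(0)$ and vanishes for
\[
t\geq(N_0+1)\tau+\alpha^{-1}\ln^+\!\left(C_0(2T_0/\tau)^{m+1}R(0)\right).
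\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} contains the proof. By Proposition~\ref{prop:ahc}, item~1 implies \cite[Theorem~1]{ahc}. As $\eta$ may be arbitrarily small, item~2 supplies gains whenever $\gamma\tau>\ln\chi$.

As an example, take the scalar differentiator with $m=1$, $k_1=2$, $\Q=1$, $U_0(x)=\frac23|x|^{3/2}$, $\mathcal S(x)=\sg{x}{0}$, and $\mathcal D=\B=[-1,1]$. Then $(a,b,c,\lambda)=(\frac12,\frac32,\frac12,1)$, and $\eta=\frac12$ gives $k_0=3456$. The scalar condition in \cite[Example~3.9]{seeber} asks only for $k_0>4$. Thus \eqref{eq:Lambda} is far from tight, and its purpose is to certify chains to which scalar results do not apply.

\section{Applications}

We revisit the three problems of \cite{ahc}, now with a switching graph. In each of them, $\Q$ is symmetric positive definite and
\begin{equation}\label{eq:power}
U_\mu(\x)=\frac1{p_\mu}\sum_\ell\|\M_\ell\x\|^{p_\mu}\quad(0\leq\mu\leq m),\qquad\mathcal S=\partial U_m,
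\end{equation}
where $\M=\operatorname{col}_\ell(\M_\ell)$ has at most $s$ blocks and is injective on $\X$. With the entries of Table~\ref{tab}, choose any $k_m>\bar d$ and $\eta\in(0,1/2]$, and use \eqref{eq:gains} with
\begin{equation}\label{eq:rule}
c=1-\frac{\bar d}{k_m},\qquad k_{-1}=\frac{(m+1)\rho}{2\lambda},\qquad
\Lambda=\frac{11000\cdot484^m(m+1)^{13}s^5\rho^9}{(c\eta)^4}.
\end{equation}
The corollaries below are proved in Appendix~\ref{app:cor}.

\begin{table}[t]
\centering
\caption{Data for the gain rule \eqref{eq:rule}}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c|c|c|c|c}
\hline
Problem&$\X$&$\Q$&$\M$&$s$&$\lambda$&$\bar d$&$\rho$&Bound on $\ln\chi$\\\hline
Leader--follower&$\R^N$&$\HH^{-1}$&$\HH$&$N$&$N^{-2}$&$1$&$3N^3/\eta$&$\eta$\\
Leaderless&$\mathbf1^\perp$&$\mathbf I$&$\mathbf D^\top$&$N^2$&$4N^{-2}$&$\sqrt N/2$&$N$&$2(m+1)\ln N$\\
Affine formation&$\R^{dN_F}$&$\mathbf\Omega_{FF}^{-1}$&$\mathbf\Omega_{FF}$&$N_F$&$\underline\omega$&$1/\underline\omega$&$2\sqrt{\overline\omega/\underline\omega}$&$\frac12\ln(\overline\omega/\underline\omega)$\\\hline
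\end{tabular}
\end{table}

For a signal $z$ with locally absolutely continuous $m$-th derivative, define $\zeta_0[z]:=z$ and $\zeta_{\mu+1}[z]:=(\frac{\mathrm d}{\mathrm dt}+\gamma r_\mu)\zeta_\mu[z]$. A fixed triangular map recovers $z,\ldots,z^{(m)}$ from $\zeta_0[z],\ldots,\zeta_m[z]$. In the protocols below, $\mu$ runs from $0$ to $m$ and $w_{i,m+1}:=0$. In the first two problems, every graph is connected and undirected, has unit weights, and has the same $N\geq2$ nodes. We denote by $\mathcal N_i$ the current neighbors of $i$ and by $\mathbf D$ the current incidence matrix.

\subsection{Leader--follower distributed differentiation}
Let $\pi_i=1$ if agent $i$ currently measures the leader signal $z_0$, and $\pi_i=0$ otherwise. At least one $\pi_i$ is nonzero in each mode. The agents run
\[
\dot w_{i,\mu}\in-k_\mu L^{1-r_{\mu+1}}\Big\lceil\sum_{j\in\mathcal N_i}(w_{i,0}-w_{j,0})+\pi_i(w_{i,0}-z_0)\Big\rfloor^{r_{\mu+1}}+w_{i,\mu+1}-\gamma r_\mu w_{i,\mu}.
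\]
For $\gamma=0$, this is the protocol of \cite{elf,chen}. The damping is borrowed from REDCHO.

\begin{assumption}\label{ass:leader}
$|\zeta_{m+1}[z_0]|\leq L$ almost everywhere.
\end{assumption}

Let $\HH:=\mathbf D\mathbf D^\top+\operatorname{diag}(\pi_i)$ and $\q_\mu:=\operatorname{col}_i(w_{i,\mu}-\zeta_\mu[z_0])$ for $0\leq\mu\leq m+1$. Then
\begin{equation}\label{eq:leader}
\dot\q_\mu\in-k_\mu L^{1-r_{\mu+1}}\sg{\HH\q_0}{r_{\mu+1}}+\q_{\mu+1}-\gamma r_\mu\q_\mu,\qquad\mu=0,\ldots,m,
\end{equation}
where $\q_{m+1}$ is the disturbance.

\begin{corollary}\label{cor:leader}
Under Assumption~\ref{ass:leader}, the gains \eqref{eq:rule} make the origin of \eqref{eq:leader} globally finite-time stable on every fixed graph, and under switching with average dwell time $\tau$ whenever $\gamma\tau>2\eta$. Moreover, for $N\geq5$ and any given $\tau>0$, gains that ensure this property for all such leader signals and all switching signals with average dwell time $\tau$ exist if and only if $\gamma>0$.
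\end{corollary}

\begin{remark}
Damping has a cost. For $\gamma>0$, Assumption~\ref{ass:leader} forces $z_0$ to be bounded, whereas for $\gamma=0$ it allows polynomial growth.
\end{remark}

\subsection{Leaderless distributed differentiation}
Agent $i$ holds a signal $z_i$, and the team estimates the derivatives of the average $\bar z$. The REDCHO protocol \cite{redcho}, in the form used in \cite{ahc}, can be written as
\[
\dot w_{i,\mu}\in k_\mu L^{1-r_{\mu+1}}\sum_{j\in\mathcal N_i}\sg{y_{i,0}-y_{j,0}}{r_{\mu+1}}+w_{i,\mu+1}-\gamma r_\mu w_{i,\mu},\qquad y_{i,\mu}:=\zeta_\mu[z_i]-w_{i,\mu},
\]
with one selection of the sign per edge. The case $\gamma=0$ is EDCHO \cite{edcho}.

\begin{assumption}\label{ass:redcho}
$|\zeta_{m+1}[z_i-\bar z]|\leq L/\sqrt N$ almost everywhere, for every $i$.
\end{assumption}

Let $\q_\mu$ be the projection of $\operatorname{col}_i(y_{i,\mu})$ onto $\mathbf1^\perp$. Differentiation gives \eqref{eq:system}, with the disturbance $\operatorname{col}_i(\zeta_{m+1}[z_i-\bar z])/L$ in the unit ball of $\mathbf1^\perp$.

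\begin{corollary}\label{cor:redcho}
Under Assumption~\ref{ass:redcho}, the gains \eqref{eq:rule} make $\q=\mathbf0$ globally finite-time stable on every fixed graph, and under switching with average dwell time $\tau$ whenever $\gamma\tau>2(m+1)\ln N+\eta$. The remaining common errors $y_{i,\mu}-\zeta_\mu[\bar z]$ are zero if $\sum_iw_{i,\mu}(0)=0$ for all $\mu$, and they decay exponentially from any initialization if $\gamma>0$.
\end{corollary}

\subsection{Multi-leader affine formation tracking}
Consider $N_F$ followers in $\R^d$ and leaders with stacked positions $\mathbf p_L$. Each mode has a lifted stress matrix with blocks $\mathbf\Omega_{FF}$ and $\mathbf\Omega_{LF}$, as in \cite{zhao,ahc}. All modes describe the same nominal formation, so they share the reference $\mathbf p_{\rm ref}=-\mathbf\Omega_{FF}^{-1}\mathbf\Omega_{LF}^\top\mathbf p_L$. Follower $i$ obtains from its neighbors the $i$-th block $\mathbf e_i$ of $\mathbf\Omega_{FF}\operatorname{col}_j(\w_{j,0})+\mathbf\Omega_{LF}^\top\mathbf p_L$ and runs
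\[
\dot\w_{i,\mu}\in-k_\mu L^{1-r_{\mu+1}}\|\mathbf e_i\|^{r_{\mu+1}-1}\mathbf e_i+\w_{i,\mu+1}-\gamma r_\mu\w_{i,\mu}.
\]
At $\mathbf e_i=\mathbf0$, the power term is zero for $\mu<m$ and is the closed unit ball for $\mu=m$. For $\gamma=0$, this is the observer of \cite{ahc}.

\begin{assumption}\label{ass:affine}
In every mode, $\mathbf\Omega_{FF}$ is symmetric with spectrum in $[\underline\omega,\overline\omega]\subset(0,\infty)$, and $\|\mathbf\Omega_{LF}^\top\zeta_{m+1}[\mathbf p_L]\|\leq L$ almost everywhere.
\end{assumption}

The errors $\q_\mu:=\operatorname{col}_i(\w_{i,\mu})-\zeta_\mu[\mathbf p_{\rm ref}]$ satisfy $\operatorname{col}_i(\mathbf e_i)=\mathbf\Omega_{FF}\q_0$, so they obey \eqref{eq:system} with $\mathcal D$ equal to the unit ball.

\begin{corollary}\label{cor:affine}
Under Assumption~\ref{ass:affine}, the gains \eqref{eq:rule} make $\q=\mathbf0$ globally finite-time stable in every fixed mode, and under switching with average dwell time $\tau$ whenever $\gamma\tau>\frac12\ln(\overline\omega/\underline\omega)+\eta$.
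\end{corollary}

\section{Proof of the main result}\label{sec:proof}

We first treat a fixed mode with $\gamma=0$. After normalizing the dynamics, we derive one dissipation inequality per level. Integrating these inequalities shows that the levels agree on average, which yields a contraction of $R$ with small overshoot. Damping and switching are added in the last subsection. The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\subsection{Normalization}
As in \cite{ahc}, set $\x_0:=\q_0/L$ and $\x_\mu:=\Q^{-1}\q_\mu/(k_{\mu-1}L)$ for $\mu\geq1$. Put $\tk_\mu:=k_\mu/k_{\mu-1}$ for $0\leq\mu\leq m$, so that $\tk_0=2a\lambda k_0$ and $\tk_\mu\geq\Lambda\tk_{\mu+1}$. Every solution satisfies, almost everywhere,
\begin{equation}\label{eq:normal}
\dot\x_0=-k_0\Q(\g_0-\x_1),\qquad\dot\x_\mu=-\tk_\mu(\g_\mu-\x_{\mu+1})\quad(1\leq\mu<m),\qquad\dot\x_m=-\tk_m\f,
\end{equation}
with measurable $\g_\mu\in\partial U_\mu(\x_0)$ and $\f\in\mathcal S(\x_0)-\mathcal D/k_m$.

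We record some consequences of Definition~\ref{def:uniform}. Let $\x,\y\in\B$, $\g\in\partial U_\mu(\x)$, and $\g'\in\partial U_\mu(\y)$. The last gap in \eqref{eq:three} then vanishes, so condition~3 gives
\begin{equation}\label{eq:basic}
a\|\x-\y\|_\diamond\leq\|\g-\g'\|_*\leq2b,\qquad F_\mu(\x,\g')\leq2b\|\x-\y\|_\diamond\leq P.
\end{equation}
Taking $\mu=0$, $|\x|_0=1$, and $\y=\g'=\mathbf0$ gives $1=\x^\top\g\leq b^2/a$. Hence $\Lambda\geq P\geq4$. Condition~4 gives
\begin{equation}\label{eq:cb}
c|\z|_{m-1}\leq b\|\z\|_\diamond,\qquad\z\in\X.
\end{equation}

\subsection{Storage functions}
Since $\B$ is a neighborhood of the origin, \eqref{eq:basic} and homogeneity show that distinct points of $\X$ never share a subgradient of $U_\mu$. The finite convex function $U_\mu^*$ is therefore continuously differentiable. Define
\[
\bxi_0:=\x_0,\quad R_0:=W_0(\x_0),\qquad\bxi_\mu:=\nabla U_{\mu-1}^*(\x_\mu),\quad R_\mu:=|\bxi_\mu|_{\mu-1}\quad(1\leq\mu\leq m).
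\]
Then $\x_\mu\in\partial U_{\mu-1}(\bxi_\mu)$. By \eqref{eq:euler}, $R_\mu=(|\x_\mu|_{\mu-1}^\circ)^{1/r_\mu}$ for $\mu\geq1$. Thus each $R_\mu$ is absolutely continuous along solutions, and $R=\max_\mu R_\mu$. The coordinates $\bxi_\mu$ and the gaps
\[
V_0:=F_0(\x_0,\x_1),\qquad V_\mu:=F_{\mu-1}(\bxi_{\mu+1},\x_\mu)\quad(1\leq\mu<m)
\]
come from \cite{ahc}. We measure the disagreement between level $\mu$ and level zero by
\[
\Delta_\mu:=F_{\mu-1}(\bxi_\mu,\g_{\mu-1}),\qquad v_\mu:=6(m+1)b\,\|\bxi_\mu-\x_0\|_\diamond\qquad(1\leq\mu\leq m).
\]

Call a time interval \emph{confined} if $R\leq1$ on it. On such an interval, condition~2 places every $\bxi_\mu$ in $\B$. By \eqref{eq:normal} and \eqref{eq:basic}, $0\leq V_\mu\leq P$ there, and for $\mu\geq1$ the curve $\bxi_\mu$ is Lipschitz, with
\begin{equation}\label{eq:speed}
\|\dot\x_\mu\|_*\leq2b\tk_\mu,\qquad\|\dot\bxi_\mu\|_\diamond\leq2b\tk_\mu/a.
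\end{equation}

\subsection{Derivative along solutions}

\begin{lemma}\label{lem:derivative}
Almost everywhere on a confined interval, and for $1\leq\mu<m$,
\begin{align}
\dot V_0&\leq-\tk_0\Delta_1+P\tk_1,\label{eq:V0}\\
\dot V_\mu&\leq-\tk_\mu\big(\Delta_{\mu+1}-K_\mu\Delta_\mu^{\theta_\mu}\big)+P\tk_{\mu+1},\label{eq:Vmu}\\
\dot R_\mu&\leq\tk_\mu\big(v_\mu-\tfrac12(R_\mu-R_{\mu+1})\big)\quad\text{if }R_\mu\geq\max\{\tfrac14,R_{\mu+1}\},\label{eq:Rmu}\\
\dot R_m&\leq\tk_m\big(v_m-\tfrac c2\big)\quad\text{if }R_m\geq\tfrac14.\label{eq:Rm}
\end{align}
\end{lemma}

\begin{proof}
The chain rule, condition~1, \eqref{eq:basic}, and \eqref{eq:speed} give
\[
\dot V_0=(\g_0-\x_1)^\top\dot\x_0+(\bxi_1-\x_0)^\top\dot\x_1\leq-k_0\lambda\|\g_0-\x_1\|_*^2+P\tk_1.
\]
By \eqref{eq:three}, strong convexity, and Young's inequality,
\[
\Delta_1=(\x_0-\bxi_1)^\top(\g_0-\x_1)-V_0\leq\|\x_0-\bxi_1\|_\diamond\|\g_0-\x_1\|_*-\frac a2\|\x_0-\bxi_1\|_\diamond^2\leq\frac{\|\g_0-\x_1\|_*^2}{2a}.
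\]
This proves \eqref{eq:V0}. For $1\leq\mu<m$ and any $\g'\in\partial U_{\mu-1}(\bxi_{\mu+1})$,
\[
\dot V_\mu=(\g'-\x_\mu)^\top\dot\bxi_{\mu+1}-\tk_\mu(\bxi_\mu-\bxi_{\mu+1})^\top(\g_\mu-\x_{\mu+1}).
\]
The first term is at most $P\tk_{\mu+1}$ by \eqref{eq:speed}. For the second, \eqref{eq:three} and \eqref{eq:compare} give
\[
(\bxi_\mu-\bxi_{\mu+1})^\top(\g_\mu-\x_{\mu+1})=F_\mu(\bxi_\mu,\x_{\mu+1})+\Delta_{\mu+1}-F_\mu(\bxi_\mu,\g_\mu)\geq\Delta_{\mu+1}-K_\mu\Delta_\mu^{\theta_\mu},
\]
which proves \eqref{eq:Vmu}.

For the radii, write $e_\mu:=\|\bxi_\mu-\x_0\|_\diamond$. Differentiating $U_{\mu-1}^*(\x_\mu)$ and using \eqref{eq:euler} yields
\begin{equation}\label{eq:radial}
r_\mu R_\mu^{r_\mu}\dot R_\mu=\bxi_\mu^\top\dot\x_\mu,\qquad1\leq\mu\leq m.
\end{equation}
If $R_\mu\geq1/4$, then $r_\mu R_\mu^{r_\mu}\geq1/(2(m+1))$. Indeed, the log-concave function $r4^{-r}$ satisfies this bound at both ends of $[1/(m+1),1]$.

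Let $\mu<m$ and $r:=r_{\mu+1}$. The subgradient bound gives $U_\mu(\x_0)\geq U_\mu(\bxi_\mu)-be_\mu$. Since $p_\mu\leq2$,
\[
\bxi_\mu^\top\g_\mu\geq p_\mu U_\mu(\x_0)-be_\mu\geq|\bxi_\mu|_\mu^{1+r}-3be_\mu,\qquad\bxi_\mu^\top\x_{\mu+1}\leq|\bxi_\mu|_\mu R_{\mu+1}^r.
\]
Under the hypothesis of \eqref{eq:Rmu}, we have $|\bxi_\mu|_\mu\geq R_\mu\geq R_{\mu+1}$. Concavity of the $r$-th power then gives
\[
\bxi_\mu^\top(\g_\mu-\x_{\mu+1})+3be_\mu\geq R_\mu(R_\mu^r-R_{\mu+1}^r)\geq rR_\mu^r(R_\mu-R_{\mu+1}).
\]
As $r\geq r_\mu/2$ and $R_\mu^r\geq R_\mu^{r_\mu}$, substitution in \eqref{eq:radial} proves \eqref{eq:Rmu}. Finally, condition~4 and \eqref{eq:cb} give
\[
\bxi_m^\top\f\geq c|\x_0|_{m-1}-be_m\geq cR_m-2be_m.
\]
Since $R_m^{1-r_m}/r_m\geq1/2$ when $R_m\geq1/4$, \eqref{eq:radial} proves \eqref{eq:Rm}.
\end{proof}

\subsection{Recursive averaging}
Set $\varepsilon:=c\eta/(4m)$, and note that $\varepsilon\leq c/8$.

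\begin{lemma}\label{lem:average}
If $[t_1,t_2]$ is confined and $T:=t_2-t_1$, then
\[
\int_{t_1}^{t_2}v_\mu\,\mathrm dt\leq\varepsilon\big(T+1/\tk_\mu\big),\qquad\mu=1,\ldots,m.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_\mu:=\mu K_1\cdots K_{\mu-1}(P/\Lambda)^{\theta_1\cdots\theta_{\mu-1}}$. Since $P/\Lambda\leq1$, this sequence is increasing and satisfies $K_\mu\epsilon_\mu^{\theta_\mu}+P/\Lambda\leq\epsilon_{\mu+1}$. We claim that
\begin{equation}\label{eq:claim}
\int_{t_1}^{t_2}\Delta_\mu\,\mathrm dt\leq\epsilon_\mu\big(T+1/\tk_\mu\big).
\end{equation}
Integrating \eqref{eq:V0} with $0\leq V_0\leq P$ bounds the integral of $\Delta_1$ by $P(1+\tk_1T)/\tk_0$. This proves the case $\mu=1$. If \eqref{eq:claim} holds for some $\mu<m$, then \eqref{eq:Vmu} and H\"older's inequality give
\[
\int_{t_1}^{t_2}\Delta_{\mu+1}\,\mathrm dt\leq K_\mu T^{1-\theta_\mu}\big(\epsilon_\mu(T+1/\tk_\mu)\big)^{\theta_\mu}+\frac{P(1+\tk_{\mu+1}T)}{\tk_\mu}\leq\Big(K_\mu\epsilon_\mu^{\theta_\mu}+\frac P\Lambda\Big)\big(T+1/\tk_{\mu+1}\big).
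\]
This completes the induction. Strong convexity gives $v_\mu^2\leq18(m+1)^2P\Delta_\mu$, and \eqref{eq:Lambda} is equivalent to $18(m+1)^2P\epsilon_m\leq\varepsilon^2$. The result follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:contract}
If $R(0)\leq e^{-\eta}$, then $R(t)\leq1$ for all $t\geq0$, and $R(t')\leq5/12$ for some $t'\leq4/(c\tk_m)$.
\end{lemma}

\begin{proof}
Consider a confined interval starting at zero. Suppose that $\dot R_\mu\leq\tk_\mu(v_\mu-\beta)$ almost everywhere on $\{R_\mu>\ell\}$, where $\beta\geq\varepsilon$. If $R_\mu(t)>\ell$, integrate from the last earlier time at which $R_\mu\leq\ell$, or from zero if there is none. Lemma~\ref{lem:average} gives, in all cases,
\begin{equation}\label{eq:barrier}
R_\mu(t)\leq\max\big\{\ell,\ R_\mu(0)-\tk_\mu(\beta-\varepsilon)t\big\}+\varepsilon.
\end{equation}
By \eqref{eq:Rm}, this applies to $\mu=m$ with $\ell=1/4$ and $\beta=c/2$. Hence
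\begin{equation}\label{eq:top}
R_m(t)\leq\max\big\{\tfrac14,\ e^{-\eta}-\tfrac14c\tk_mt\big\}+\varepsilon.
\end{equation}
Next, let $1\leq\mu<m$ and suppose that $R_{\mu+1}\leq\ell'$ on the interval, with $\ell'\geq e^{-\eta}$. By \eqref{eq:Rmu}, we may use \eqref{eq:barrier} with $\ell=\ell'+2\varepsilon$ and $\beta=\varepsilon$, obtaining $R_\mu\leq\ell'+3\varepsilon$. Backward induction gives
\begin{equation}\label{eq:strict}
\max_{1\leq\mu\leq m}R_\mu\leq e^{-\eta}+(3m-2)\varepsilon<e^{-\eta}+\tfrac34\eta\leq1,
\end{equation}
where the last step uses $\eta\leq1/2$.

Suppose that $\max_{\mu\geq1}R_\mu$ reaches one, and let $t^*$ be the first such time. On $[0,t^*]$ we have $|\x_1|_0^\circ\leq1$, so $\x_0$ solves \eqref{eq:first} up to a time scaling and stays in $\B$. Thus $[0,t^*]$ is confined, and \eqref{eq:strict} gives a contradiction. The same invariance now shows that $[0,\infty)$ is confined.

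On $J:=[3/(c\tk_m),4/(c\tk_m)]$, \eqref{eq:top} gives $R_m\leq1/4+\varepsilon$. The length of $J$ is at least $1/\tk_\mu$ for every $\mu$, so Lemma~\ref{lem:average} provides $t'\in J$ with $\sum_{\mu=1}^mv_\mu(t')\leq2m\varepsilon$. At that time, $\|\bxi_\mu-\bxi_m\|_\diamond\leq\varepsilon/(3b)$ for $0\leq\mu\leq m$. Condition~2 and \eqref{eq:cb} yield
\[
R_\mu(t')\leq|\bxi_\mu(t')|_{m-1}\leq\frac14+\varepsilon+\frac{\varepsilon}{3c}\leq\frac5{12}.
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let the mode be fixed and $\gamma=0$. If $\q(t)$ is a solution, so is $\delta(\q(\kappa^{-1/(m+1)}t);\kappa)$ for every $\kappa>0$. Applying Lemma~\ref{lem:contract} to every dilation with $\kappa R(0)\leq e^{-\eta}$ gives $R(t)\leq e^\eta R(0)$, including when $R(0)=0$.

Since $5e^\eta/12<0.7$, the same scaling shows that, starting at any time $t$, the gauge falls to at most $0.7R(t)$ within a time $4(e^\eta R(t))^{1/(m+1)}/(c\tk_m)$. We iterate this contraction, as in \cite{levant2005}. By Bernoulli's inequality, $1-0.7^{1/(m+1)}\geq0.3/(m+1)$, so the durations add up to at most
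\[
\frac{4e^{1/4}(m+1)}{0.3\,c\tk_m}R(0)^{1/(m+1)}\leq T_0R(0)^{1/(m+1)}.
\]
By continuity, the solution reaches the origin by this time, and the overshoot bound keeps it there.

For $\gamma>0$, we use the change of time from \cite{ahc}. Put $\hat t(t):=\int_0^te^{\gamma u/(m+1)}\mathrm du$ and $\hat\q(\hat t(t)):=\delta(\q(t);e^{\gamma t})$. When $e^{\gamma r_\mu t}\q_\mu$ is differentiated, the damping cancels and the other terms share the factor $e^{\gamma t/(m+1)}$. Hence $\hat\q$ solves the undamped inclusion. Since $R(\hat\q(\hat t(t)))=e^{\gamma t}R(t)$ and $\hat t(t)\geq t$, item~1 follows.

Item~2 uses the counting argument of \cite{hespanha}. Each switch multiplies $R$ by at most $\chi$, and item~1 applies between switches. Therefore,
\begin{equation}\label{eq:switched}
R(t)\leq e^\eta(\chi e^\eta)^{N_0+t/\tau}e^{-\gamma t}R(0)=C_0e^{-\alpha t}R(0).
\end{equation}
The gauges of all modes are within a factor $\chi$ of one another, so this proves Lyapunov stability. From the time $t^*:=\alpha^{-1}\ln^+(C_0(2T_0/\tau)^{m+1}R(0))$ onward, we have $T_0R(t)^{1/(m+1)}\leq\tau/2$. The interval $(t^*,t^*+(N_0+1)\tau]$ contains at most $2N_0+1$ switches, so it has a switch-free subinterval of length at least $\tau/2$. By item~1, the solution vanishes by the end of that subinterval and remains zero in all later modes.
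\end{proof}

\begin{remark}
If $\chi<\infty$, then \eqref{eq:switched} holds even when $\alpha\leq0$, and the last argument applies with $t^*=0$ for sufficiently small $R(0)$. Since $R\to0$ uniformly on bounded sets as $L\to\infty$, any prescribed bounded set of initial states can be handled by increasing $L$, for any given $\gamma\geq0$, $\tau>0$, and $N_0$.
\end{remark}

\section{Limits of gain design}

No choice of gains can replace the condition on $\gamma\tau$ in the global statement. The counterexamples have the form \eqref{eq:leader} with $\q_{m+1}=\mathbf0$ and symmetric positive definite matrices $\HH$, so each mode is an AHC \cite{ahc}.

\begin{theorem}\label{thm:negative}
Let $m\geq1$ and $\q_{m+1}=\mathbf0$.
\begin{enumerate}
\item Let $N\geq5$, let $L,k_0,\ldots,k_m>0$ be arbitrary, and let \eqref{eq:leader} switch among stars in which one leaf measures the leader. If $\gamma=0$, then for every $\tau>0$ there is an unbounded solution under a signal whose switches are at least $\tau$ apart. If $\gamma>0$, then for every sufficiently small $\tau>0$ there is a nonzero periodic solution under a signal that switches every $\tau$ time units.
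\item There are three symmetric positive definite $3\times3$ matrices and a number $h_m>0$, depending only on $m$, with the following property. If $0<\gamma\tau<h_m$, then for all $L,k_0,\ldots,k_m>0$, cycling through these matrices every $\tau$ time units gives \eqref{eq:leader} a nonzero periodic solution.
\end{enumerate}
\end{theorem}

Fast switching is a classical way to destabilize a family with an unstable average \cite{liberzon}. In item~1, however, the relevant signs depend on differences between agents that vanish with the switching period. We therefore construct an exact solution in which the agents exchange roles cyclically.

Absorb $L$ into the gains and take $\gamma=1$ for now. Index the agents by $0,\ldots,N-1$ modulo $N$. Fix a matrix $\HH$, put $\boldsymbol\pi:=\HH\mathbf1$, and choose signs $\varsigma_i\in\{-1,1\}$. For an $N$-periodic scalar function $\phi$, define
\[
E[\phi](i+\vartheta):=\sum_{l=0}^{N-1}H_{il}\,\phi(l+\vartheta),\qquad i\in\mathbb Z,\quad\vartheta\in[0,1).
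\]
Let $\mathbf\Gamma$ be the upper bidiagonal matrix with diagonal $-r_0,\ldots,-r_m$ and ones above it. For $h>0$, consider
\begin{equation}\label{eq:profile}
\w'=h\big(\mathbf\Gamma\w-\operatorname{col}_\mu(k_\mu u_\mu)\big),\qquad u_\mu=\sg{E[w_0]}{r_{\mu+1}}\ (\mu<m),\qquad u_m(i+\vartheta)=\varsigma_i.
\end{equation}
Finally, set
\[
G(y):=-\sum_{\mu=0}^m\frac{k_\mu\beta_\mu\,y^{r_{\mu+1}}}{r_0\cdots r_\mu},\qquad\beta_\mu:=\frac1N\sum_i\sg{\pi_i}{r_{\mu+1}}\ (\mu<m),\qquad\beta_m:=\frac1N\sum_i\varsigma_i.
\]
A bar denotes the mean over one period.

\begin{lemma}\label{lem:profile}
Suppose that $0<y_-<y_+$, $G(y_-)>y_-$, and $G(y_+)<y_+$. There are $C,h_0>0$ such that, for $0<h<h_0$, \eqref{eq:profile} has an $N$-periodic solution with $\bar w_0\in[y_-,y_+]$ and $\|\w'\|\leq Ch$. Both constants can be chosen uniformly over any compact set of nonnegative gains satisfying the hypothesis.
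\end{lemma}

\begin{proof}
Let $\phi$ be continuous and $N$-periodic with $|\phi|\leq y_++1$, and form the inputs $u_\mu$ using $\phi$ in place of $w_0$. Since $\mathbf\Gamma$ is Hurwitz, the resulting linear equation has the periodic solution
\[
\w(t)=-\int_0^\infty e^{\mathbf\Gamma t'}\operatorname{col}_\mu\big(k_\mu u_\mu(t-t'/h)\big)\,\mathrm dt'.
\]
It depends continuously on $\phi$ in the uniform norm and is bounded independently of $h$ and $\phi$. Hence $\|\w'\|\leq Ch$ for a constant $C$ independent of both.

Let $\Psi$ be the set of $N$-periodic, $C$-Lipschitz functions with zero mean. It is convex and compact in the uniform norm, and its elements are bounded by $NC$. For $h\leq1/(NC)$ and $(y,\psi)\in[y_-,y_+]\times\Psi$, compute $\w$ from $\phi=y+h\psi$. Map $(y,\psi)$ to the pair formed by the projection of $\bar w_0$ onto $[y_-,y_+]$ and the function $(w_0-\bar w_0)/h$. This is a continuous self-map of a compact convex set, so Schauder's theorem gives a fixed point.

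As $h\to0$, we have $E[\phi](i+\vartheta)=\pi_iy+O(h)$ uniformly. Averaging the linear equation over a period therefore gives
\[
\bar w_0=-\sum_{\mu=0}^m\frac{k_\mu\bar u_\mu}{r_0\cdots r_\mu}=G(y)+o(1).
\]
A fixed point with $y=y_-$ would require $\bar w_0\leq y_-$, and one with $y=y_+$ would require $\bar w_0\geq y_+$. Both are impossible for small $h$. Thus $y=\bar w_0$ and $\phi=w_0$, as required. All estimates are uniform on compact sets of gains.
\end{proof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:negative}]
Suppose that a solution from Lemma~\ref{lem:profile} also satisfies
\begin{equation}\label{eq:signs}
\varsigma_iE[w_0](i+\vartheta)>0\qquad\text{for all }i\text{ and all }\vartheta\in[0,1).
\end{equation}
Give agent $i$ the state $\w(t/h+i)$, and on $[jh,(j+1)h)$ use the matrix with entries $H_{i+j,l+j}$. The disagreement seen by agent $i$ is then $E[w_0](t/h+i)$. We obtain a nonzero periodic solution $\widetilde\q$ of \eqref{eq:leader} with $\gamma=1$.

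For any $\gamma>0$, substitution shows that $\q_\mu(t)=\gamma^{-(m+1-\mu)}\widetilde\q_\mu(\gamma t)$ is a solution, with switches every $\tau=h/\gamma$ time units. For $\gamma=0$, a solution on $t>0$ is
\[
\q_\mu(t)=\Big(\frac t{m+1}\Big)^{m+1-\mu}\widetilde\q_\mu\Big((m+1)\ln\frac t{m+1}\Big).
\]
It is unbounded, and its switching times $(m+1)e^{jh/(m+1)}$ have gaps increasing to infinity. Moving the time origin far enough makes all gaps exceed any given $\tau$. It remains to choose $\HH$ and verify \eqref{eq:signs}.

For item~1, take the star with center $N-1$ in which only the leaf $0$ measures the leader. Choose $\varsigma_0=\varsigma_{N-1}=1$ and $\varsigma_i=-1$ otherwise. Then $\beta_\mu=1/N$ for $\mu<m$, while $\beta_m=(4-N)/N<0$. Hence $G$ is decreasing with $G(0^+)>0$, and Lemma~\ref{lem:profile} applies with small $y_-$ and large $y_+$.

Write $w_0=y+h\psi$ with $y=\bar w_0$. The function $\psi'=-w_0+w_1-k_0u_0$ has zero mean, and $\w$ differs from its mean by $O(h)$. Consequently, uniformly as $h\to0$,
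\[
\psi'(i+\vartheta)=A(1-N\pi_i)+o(1),\qquad A:=k_0y^{r_1}/N\geq k_0y_-^{r_1}/N>0.
\]
The differences $\Theta_i:=\psi(N-1+\vartheta)-\psi(i+\vartheta)$ thus satisfy
\[
\Theta_0=A(N\vartheta-1)+o(1),\qquad\Theta_i=A(N-1-i)+o(1)\quad(1\leq i\leq N-2).
\]
For small $h$, we conclude that
\[
\begin{aligned}
E[w_0](\vartheta)&=y+O(h)>0,\\
E[w_0](i+\vartheta)&=-h\Theta_i<0\qquad(1\leq i\leq N-2),\\
E[w_0](N-1+\vartheta)&=h\textstyle\sum_{i=0}^{N-2}\Theta_i\geq h(5A+o(1))>0.
\end{aligned}
\]
This is \eqref{eq:signs}.

For item~2, choose $\nu\in(2,2^{1/r_1})$ and set
\[
\boldsymbol\pi=\operatorname{col}(\nu,-1,-1),\qquad\HH=\frac{\boldsymbol\pi\boldsymbol\pi^\top}{\nu-2}+\mathbf I-\frac{\mathbf1\mathbf1^\top}3,\qquad\varsigma_i=\operatorname{sign}(\pi_i).
\]
This matrix is positive definite and satisfies $\HH\mathbf1=\boldsymbol\pi$. Every $\beta_\mu=(\nu^{r_{\mu+1}}-2)/3$ is negative, so $G(y)/y$ decreases from infinity to zero and equals one at some $y^*>0$. Dividing the state by $y^*$ replaces $k_\mu$ by $k_\mu(y^*)^{r_{\mu+1}-1}$. We may therefore assume $G(1)=1$.

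The nonnegative gains with $G(1)=1$ form a compact set, on which $G(1/2)\geq2^{-r_1}>1/2$ and $G(2)\leq2^{r_1}<2$. Lemma~\ref{lem:profile} thus applies with constants independent of the gains. Since $E[w_0](i+\vartheta)=\pi_i\bar w_0+O(h)$ and $\bar w_0\geq1/2$, \eqref{eq:signs} holds for all $h$ below a gain-independent number $h_m>0$.
\end{IEEEproof}

\section{Conclusions}

Time-averaged estimates of Fenchel--Young gaps give closed-form gains and settling-time bounds for all AHCs. They also give global finite-time stability under switching when $\gamma\tau>\ln\chi$. These results address the two limitations identified in \cite{ahc}, and the counterexamples show that a restriction on $\gamma\tau$ is unavoidable in general.

Several questions remain. Our bound on $\Lambda$ grows exponentially with $m$ for power potentials and doubly exponentially for general AHCs, so it is not a substitute for practical tuning. We have not shown that $\ln\chi$ is the best threshold for each family. We also do not decide whether undamped EDCHO admits globally stabilizing gains under switching.

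\appendices
\section{Auxiliary results}\label{app:aux}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ahc}]
Use the Euclidean norm in every mode. Rescale $U_1,\ldots,U_{m-1}$ successively so that the gauges are ordered in all of the finitely many modes. Condition~1 follows from \eqref{eq:ahc}.

Choose $\underline\nu,\overline\nu>0$ with $\underline\nu\|\x\|\leq|\x|_0\leq\overline\nu\|\x\|$, and let
\[
\B:=\big\{\x:|\x|_0^{r_1}\leq\|\Q\|\overline\nu/(\lambda\underline\nu)\big\}\supseteq\{|\x|_0\leq1\}.
\]
If $|\y|_0^\circ\leq1$, then $\|\y\|\leq\overline\nu$. If $\g\in\partial U_0(\x)$, then $\|\g\|\geq\underline\nu|\x|_0^{r_1}$ by \eqref{eq:euler}. Along \eqref{eq:first} and outside $\B$, it follows that
\[
\dot U_0=-\g^\top\Q(\g-\y)\leq-\|\g\|\big(\lambda\|\g\|-\|\Q\|\overline\nu\big)\leq0.
\]
This proves condition~2.

Subgradients are bounded on $\B$, and $\mathcal S$ is bounded by upper semicontinuity and homogeneity. Hence $b$ exists, and $a$ exists by hypothesis. Condition~4 follows from $\x^\top\f\geq(c_{\mathcal S}-1/k_m)\|\x\|$. The derivation of \eqref{eq:basic} and of $b^2/a\geq1$ does not use \eqref{eq:compare}. We may therefore apply it to get
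\[
F_\mu(\x,\g_\mu)\leq2b\|\x-\y\|\leq\sqrt{8b^2/a}\,F_{\mu-1}(\x,\g_{\mu-1})^{1/2},
\]
which completes condition~3.

Finally, let $U$ be a potential of an AHC. Let $Y>0$ bound $\|\nabla U\|$ on the centered ball of radius $\rho$, and let $\ell\geq2\rho/Y$ bound $\|\nabla^2U^*\|$ on the centered ball of radius $2Y$. For $\|\x\|,\|\y\|\leq\rho$, put $\g:=\nabla U(\y)$ and $\g':=\g+(\x-\y)/\ell$. Then $\|\g'\|\leq2Y$, and Taylor's formula gives
\[
U^*(\g')\leq U^*(\g)+\y^\top(\g'-\g)+\tfrac\ell2\|\g'-\g\|^2.
\]
Combining this with $U(\x)\geq\x^\top\g'-U^*(\g')$ yields $F_U(\x,\g)\geq\|\x-\y\|^2/(2\ell)$.
\end{IEEEproof}

\begin{proposition}\label{prop:power}
Suppose that every mode has the form \eqref{eq:power}, with $\Q$ symmetric positive definite, and that
\[
\lambda\x^\top\Q^{-1}\x\leq\|\M\x\|^2,\qquad\x^\top\mathbf d\leq\bar d\,U_m(\x)\qquad(\x\in\X,\ \mathbf d\in\mathcal D),
\]
where $\lambda>0$ and $0\leq\bar d<k_m$. Then the ellipsoid $\{\lambda\x^\top\Q^{-1}\x\leq1\}$ satisfies condition~2 of Definition~\ref{def:uniform}. Let $\B$ be this or any other compact convex set satisfying that condition, and suppose that $\|\M_\ell\x\|\leq\rho$ on $\B$ for all blocks and modes, with $\rho\geq2$. Then the chain is uniform, and \eqref{eq:gains} with \eqref{eq:rule} meets the gain conditions of Theorem~\ref{thm:main}.
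\end{proposition}

\begin{proof}
Take $\|\x\|_\diamond:=\|\M\x\|$. The first hypothesis gives condition~1 by duality. The gauge $|\x|_\mu$ is the $\ell^{p_\mu}$ norm of the block lengths, so
\[
\|\x\|_\diamond\leq|\x|_0\leq\cdots\leq|\x|_{m-1}\leq U_m(\x)\leq\sqrt s\,\|\x\|_\diamond.
\]
In particular, the ellipsoid contains $\{|\x|_0\leq1\}$. Along \eqref{eq:first}, the derivative of $\frac12\x^\top\Q^{-1}\x$ is at most $|\x|_0-|\x|_0^{p_0}$. This is negative outside the ellipsoid, which proves its invariance.

For $\y\in\B$ and $\z\in\X$, we have $\z^\top\nabla U_\mu(\y)\leq\rho U_m(\z)$. For $\f\in\mathcal S(\x)-\mathcal D/k_m$, we have $\z^\top\f\leq2U_m(\z)$ and $\x^\top\f\geq(1-\bar d/k_m)U_m(\x)$. Thus $b=\rho\sqrt s$ and $c=1-\bar d/k_m$ are admissible.

For $1<p<2$, let $\boldsymbol\phi$ be the gradient of $\|\cdot\|^p/p$, and define
\[
D_p(\mathbf u,\mathbf v):=\|\mathbf u\|^p/p-\|\mathbf v\|^p/p-\boldsymbol\phi(\mathbf v)^\top(\mathbf u-\mathbf v).
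\]
Then $F_\mu(\x,\nabla U_\mu(\y))=\sum_\ell D_{p_\mu}(\M_\ell\x,\M_\ell\y)$. If $\nu:=\max\{\|\mathbf u\|,\|\mathbf v\|\}>0$, we claim that
\begin{equation}\label{eq:Dp}
\frac{p-1}2\nu^{p-2}\|\mathbf u-\mathbf v\|^2\leq D_p(\mathbf u,\mathbf v)\leq2\nu^{p-2}\|\mathbf u-\mathbf v\|^2.
\end{equation}
The map $\boldsymbol\phi$ is absolutely continuous on segments, and its Jacobian at $\z\neq\mathbf0$ is at least $(p-1)\|\z\|^{p-2}\mathbf I$. Integration gives the lower bound. For the upper bound, convexity gives $D_p\leq(\mathbf u-\mathbf v)^\top(\boldsymbol\phi(\mathbf u)-\boldsymbol\phi(\mathbf v))$. The right-hand side is symmetric, so assume $\|\mathbf u\|=\nu$. Then
\[
\|\boldsymbol\phi(\mathbf u)-\boldsymbol\phi(\mathbf v)-\nu^{p-2}(\mathbf u-\mathbf v)\|=\|\mathbf v\|^{p-1}-\nu^{p-2}\|\mathbf v\|\leq\nu^{p-2}(\nu-\|\mathbf v\|)\leq\nu^{p-2}\|\mathbf u-\mathbf v\|,
\]
which proves \eqref{eq:Dp}. Its lower bound allows $a=1/((m+1)\rho)$.

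Set $\theta_\mu:=p_\mu/p_{\mu-1}$. Using both sides of \eqref{eq:Dp} and $\|\mathbf u-\mathbf v\|\leq2\nu$, we obtain
\[
D_{p_\mu}\leq2\cdot4^{1-\theta_\mu}(2/r_\mu)^{\theta_\mu}D_{p_{\mu-1}}^{\theta_\mu}\leq(8/r_\mu)D_{p_{\mu-1}}^{\theta_\mu}.
\]
Since $1-\theta_\mu\leq1/(m+1)$, summation and H\"older's inequality give \eqref{eq:compare} with $K_\mu=8s^{1/(m+1)}/r_\mu$. Induction on $m$ gives $\prod_{\mu=1}^{m-1}r_\mu^{-1}=(m+1)^{m-1}/m!\leq e^{m-1}$. Therefore,
\[
K\leq22^{m-1}s,\qquad\theta=\frac{m+2}{2m+1}>\frac12,\qquad P=4(m+1)s\rho^3.
\]
Substituting these bounds in \eqref{eq:Lambda} and using $64\cdot288^2/484<11000$ justifies \eqref{eq:rule}.
\end{proof}

\section{Proof of the application corollaries}\label{app:cor}

It suffices to verify Table~\ref{tab}, since Proposition~\ref{prop:power} and Theorem~\ref{thm:main} then give the stability claims.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:leader}]
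Each agent has a path to the leader with at most $N$ edges, so $x_i^2\leq N\x^\top\HH\x$. This gives $\lambda=N^{-2}$ and $[\HH^{-1}]_{ii}\leq N$. Since $\HH$ is positive definite with nonpositive off-diagonal entries, its inverse is positive definite and entrywise nonnegative. All entries of $\HH^{-1}$ therefore lie in $[0,N]$, and $\mathbf v:=\HH^{-1}\mathbf1$ satisfies $0\leq v_i\leq N^2$. The disturbance set is $\mathcal D=[-1,1]\HH\mathbf1$, so $\bar d=1$.

Let $\overline\x:=(N^2/\eta)\mathbf1+\mathbf v$ and $\B:=\{\x:|x_i|\leq\overline x_i\text{ for all }i\}$. If $|\x|_0\leq1$, then $\|\HH\x\|_\infty\leq1$, so $|x_i|\leq v_i$ and $\x\in\B$. Since $|\y|_\mu^\circ=\|\HH^{-1}\y\|_{p_\mu^*}$, solutions of \eqref{eq:first} satisfy $\dot\x=-\sg{\HH\x}{r_1}+\mathbf u$ with $\|\mathbf u\|_\infty\leq1$.

Suppose that $\max_i(x_i-\overline x_i)>0$. At a maximizing index, $[\HH(\x-\overline\x)]_i\geq0$. As $\HH\overline\x\geq\mathbf1$, we get $[\HH\x]_i\geq1$ and hence $\dot x_i\leq0$. The maximum thus cannot increase while it is positive. The same argument for $-\x$ proves that $\B$ is invariant. On $\B$, we have $\|\HH\x\|_\infty\leq2N(N^2/\eta+N^2)\leq3N^3/\eta$.

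For $\mu\geq1$, the function $W_\mu(\x)=\|\x\|_{p_{\mu-1}^*}^{1/r_\mu}$ does not depend on the graph. The boxes of two graphs differ by a factor of at most $1+\eta$. Thus $\ln\chi\leq\eta$.

If $\gamma>0$, we can choose $\eta$ with $2\eta<\gamma\tau$. If $\gamma=0$ and $N\geq5$, item~1 of Theorem~\ref{thm:negative}, with $z_0\equiv0$, excludes all gains.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:redcho}]
Let $\operatorname{osc}\x:=\max_ix_i-\min_ix_i$. For $\x\in\mathbf1^\perp$ and $1\leq p\leq2$,
\[
\|\x\|\leq\tfrac12\sqrt N\operatorname{osc}\x,\qquad N^{1/p-1}\operatorname{osc}\x\leq\|\mathbf D^\top\x\|_p\leq N^{2/p}\operatorname{osc}\x.
\]
The lower bound is H\"older's inequality along a path between extreme nodes. The cases $p=2$ and $p=1$ give $\lambda=4/N^2$ and $\bar d=\sqrt N/2$. The ellipsoid of Proposition~\ref{prop:power} is the ball of radius $N/2$ in every mode, so $\rho=N$ is admissible and $W_0$ is common to all graphs.

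The gauges $|\cdot|_\mu$ of two graphs differ by a factor of at most $N^2$, and so do their polars. Since $1/r_\mu\leq m+1$, we obtain $\chi\leq N^{2(m+1)}$. Finally, the coupling terms cancel in the network averages $\bar w_\mu$, which satisfy $\dot{\bar w}_\mu=\bar w_{\mu+1}-\gamma r_\mu\bar w_\mu$. Once $\q=\mathbf0$, the common error is $-\bar w_\mu$, and the last claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:affine}]
The spectral bounds give
\[
\underline\omega\,\x^\top\mathbf\Omega_{FF}\x\leq\|\mathbf\Omega_{FF}\x\|^2\leq\overline\omega\,\x^\top\mathbf\Omega_{FF}\x,\qquad\|\x\|\leq U_m(\x)/\underline\omega.
\]
These inequalities justify $\lambda$, $\bar d$, and $\rho$ for the ellipsoid of Proposition~\ref{prop:power}. For $\mu\geq1$, $W_\mu^{r_\mu}$ is the $\ell^{p_{\mu-1}^*}$ norm of the block lengths, which is independent of the mode. Since $W_0(\x)=(\underline\omega\,\x^\top\mathbf\Omega_{FF}\x)^{1/2}$, it follows that $\chi\leq\sqrt{\overline\omega/\underline\omega}$.
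\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{levant2003} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, pp. 924--941, 2003.
\bibitem{levant2005} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol. 41, pp. 823--830, 2005.
\bibitem{cruz} E. Cruz-Zavala and J. A. Moreno, ``Levant's arbitrary-order exact differentiator: A Lyapunov approach,'' \emph{IEEE Trans. Autom. Control}, vol. 64, pp. 3034--3039, 2019.
\bibitem{zapf} M. Zapf, J. A. Moreno, and M. Horn, ``Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms,'' arXiv:2612.02656, 2026.
\bibitem{seeber} R. Seeber, ``Proper implicit discretization of arbitrary-order robust exact differentiators,'' arXiv:2404.02770, 2024.
\bibitem{edcho} R. Aldana-L\'opez, R. Arag\"u\'es, and C. Sag\"u\'es, ``EDCHO: High order exact dynamic consensus,'' \emph{Automatica}, vol. 131, 2021, arXiv:2202.03012.
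\bibitem{redcho} R. Aldana-L\'opez, R. Arag\"u\'es, and C. Sag\"u\'es, ``REDCHO: Robust exact dynamic consensus of high order,'' \emph{Automatica}, vol. 141, 2022, arXiv:2204.12344.
\bibitem{elf} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Usai, and H. Haimovich, ``Exact leader estimation: A new approach for distributed differentiation,'' \emph{Int. J. Robust Nonlinear Control}, 2025, arXiv:2502.09529.
\bibitem{chen} W. Chen, H. Du, S. Li, and X. Yu, ``Arbitrary-order distributed finite-time differentiator for multi-agent systems,'' arXiv:2406.07031, 2024.
\bibitem{ahc} R. Aldana-L\'opez, ``Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems,'' arXiv:2609.12250, 2026.
\bibitem{gomez} D. G\'omez-Guti\'errez, C. R. V\'azquez, S. \v{C}elikovsk\'y, J. D. S\'anchez-Torres, and J. Ruiz Le\'on, ``On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs,'' arXiv:1811.00111, 2018.
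\bibitem{teboulle} G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol. 3, pp. 538--543, 1993.
\bibitem{hespanha} J. P. Hespanha and A. S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1999, pp. 2655--2660.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{zhao} S. Zhao, ``Affine formation maneuver control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, pp. 4140--4155, 2018.
\bibitem{liberzon} D. Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\end{thebibliography}
\end{document}
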